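# The cost of minimax planning for switched control with information lag and dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider zero-sum discounted switched control in which one agent learns the modes of the other with a lag, and both signals may have minimum dwell times. Lag 0 is the Stackelberg problem and lag 1 is the Nash problem. We study how many calls to a deterministic simulator the best randomized planner needs, in the worst case, to approximate the value. This cost is measured by a branching factor $\kappa$ that governs the rate as the error tends to zero. For any dwell times, any discount factor, and at least two modes per agent, we prove that $\kappa$ tends to the branching factor of the full admissible tree as the lag grows. In this limit, no pruning or sampling method improves on the exponent of exhaustive search. For $N$ modes per agent and a common dwell time $d$, we determine $\kappa$ at every lag, up to factors subpolynomial in $N$. It is $N^{2/d+o(1)}$, as for exhaustive search, except when the lag equals the dwell time, where it is $N^{2/(d+1)+o(1)}$.

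*Key words:* Switched systems; noncooperative optimal control; information lag; dwell time; planning complexity.

## 1 Introduction

In a dual switched system, two agents select the modes of the dynamics, one to maximize a discounted return and the other to minimize it. When they act over a network, an agent typically learns of its opponent's switches only after some time. This paper studies how that lag, together with dwell time constraints, determines the cost of planning.

Our starting point is optimistic minimax search with dwell time (OMSd), introduced by Buşoniu, Ben Rejeb, Lal, Morărescu and Daafouz [7]. Its error decreases polynomially with the budget, with an exponent set by the branching factor of the explored tree. In the worst case that is the whole tree. OMSd assumes that the min agent sees the current max mode, and [7] handles simultaneous moves by solving the game as if this were still true. The questions left open are what it costs to solve the game that is actually being played, and whether some other planner could always avoid most of the tree.

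We answer these questions in terms of the best worst-case branching factor $\kappa$ achievable by any randomized planner. Let $\Gamma_u$ and $\Gamma_w$ be the growth rates of the admissible mode sequences of the two agents, so that exhaustive search has branching factor $\Gamma_u\Gamma_w$. Our main result, Theorem 9, shows that for fixed mode sets of size at least two, fixed dwell times and fixed discount factor,

$$\kappa=\Gamma_u\Gamma_w\,\big(1-O(\lambda^{-1}\log\lambda)\big)\qquad\text{as the lag }\lambda\to\infty .$$

Thus a long lag removes the exponential savings that pruning gives under perfect information. For example, with two modes each and no dwell time, randomized alpha-beta search achieves $\kappa<2.85$ at lag 0, whereas $\kappa\to4$ as the lag grows.

When there are many modes, a short lag already forces nearly exhaustive search. With $N$ modes per agent and a common dwell time $d$, Theorem 13 gives, as $N\to\infty$,

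$$\kappa=N^{2/d+o(1)}\ \text{ if }\lambda\ne d,\qquad\qquad \kappa=N^{2/(d+1)+o(1)}\ \text{ if }\lambda=d .$$

So there is exactly one lag at which a planner can gain a power of $N$ over exhaustive search. Without dwell time this is the simultaneous-move case, and one more stage of lag cancels the gain up to logarithmic factors.

The classical lower bounds use AND–OR trees, in which each agent reacts to the preceding move of the other. These trees are of no use when the lag exceeds the dwell time, and our construction is different. The mixed strategy of the max agent encodes a table, and the lag lets the min agent check this table by placing bets on moves she has not yet seen. The agents can then run a proof system about a secret that is spread over almost the whole tree.

Games with information lag go back to Scarf and Shapley [19]. A structural difference between one-step and longer delays is known in team control [21]. In planning, the optimistic approach originates in [13]. The cost of perfect-information search is treated in [14,17,18], and practical pruning methods for simultaneous moves in [6,16]. For imperfect information, [11] gives nearly tight bounds for learning entire strategies from random episodes. We ask only for one number and allow a noiseless simulator with free resets, so those lower bounds do not apply. The recent bounds of [4] concern this one-number task for a single agent. To our knowledge, the corresponding cost under information lag has not been determined before.

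Several tools come from elsewhere. Passing a false claim down a tree is the idea of the sum-check protocol [15]. Competing provers with hidden moves appear in [9,10], and the link between secret sharing [20] and query lower bounds is developed in [5]. Our algorithm for $\lambda=d$ combines a decomposition of the game with standard ingredients: row and column sampling [12], variance reduction [8], and estimates at several accuracies [3].

Sec. 2 defines the problem, Sec. 3 describes the algorithm, and Sec. 4 proves the lower and upper bounds. Sec. 5 concludes.

## 2 Problem definition

### 2.1 Switched game with information lag

At stage $k=0,1,\dots$, the max agent (he) selects one of $N_u$ modes $u_k$, and the min agent (she) selects one of $N_w$ modes $w_k$. From a given $y_0$, the state evolves as $y_{k+1}=g(y_k,u_k,w_k)$, on an arbitrary state space. For a discount factor $\beta\in(0,1)$, the normalized return is

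$$(1-\beta)\sum_{k\ge0}\beta^k\,r(y_k,u_k,w_k).$$

**Assumption 1** *We have $N_u,N_w\ge2$, and the rewards lie in $[0,1]$.*

An agent *switches* at stage $k$ if its mode differs from that at stage $k-1$, with $u_{-1},w_{-1}$ fixed. Switches of the max agent must be at least $d_u$ stages apart, and those of the min agent at least $d_w$ stages apart. An agent that is allowed to switch is *free*. Both are free at stage 0.

The max agent chooses $u_k$ knowing all earlier modes. The min agent chooses $w_k$ knowing only her own earlier modes and $u_0,\dots,u_{k-\lambda}$, where the integer $\lambda\ge0$ is the *lag*. The cases $\lambda=0$ and $\lambda=1$ are the Stackelberg and Nash problems of [7], the latter with mixed strategies allowed.

Truncated to $H$ stages, this is a finite game with perfect recall, so it has a value $v_H$ in mixed strategies. These values converge to the value $v^*$, and $|v^*-v_H|\le\beta^H$.

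### 2.2 Complexity of planning

A planner knows $N_u,N_w,d_u,d_w,\beta,\lambda$ and $y_0$. It accesses the system through simulator calls, each returning $g(y,u,w)$ and $r(y,u,w)$ for a triple of its choice. Only these calls are counted. The lag constrains the agents, not the planner.

**Definition 2** *Let $n(\varepsilon)$ be the smallest budget with which some randomized planner estimates $v^*$ within $\varepsilon$, with probability at least $2/3$, on every system. The optimal branching factor $\kappa$ is given by*

$$\log\kappa=\log(1/\beta)\,\limsup_{\varepsilon\to0}\frac{\log n(\varepsilon)}{\log(1/\varepsilon)} .$$

The corresponding error rate is $n^{-\log(1/\beta)/\log\kappa+o(1)}$, the form used in optimistic planning. Unlike the measure in [7], $\kappa$ is a worst case over systems and a best case over planners, and it counts growth per pair of moves.

Consider an agent with $N$ modes and dwell time $d$. Let $S(\ell)$ count the mode segments of length $\ell$ that it can play when free and that leave it free afterwards. Then $S(\ell)=1$ for $0\le\ell<d$, and $S(\ell)=S(\ell-1)+(N-1)S(\ell-d)$ otherwise. Let $\Gamma>1$ solve $\Gamma^d=\Gamma^{d-1}+N-1$. Induction gives

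$$\Gamma^{\ell-d+1}\le S(\ell)\le\Gamma^{\ell}. \tag{1}$$

Also $(\Gamma-1)^d\le N-1$, so $\Gamma\le1+N^{1/d}$. We write $\Gamma_u,\Gamma_w$ for the rates of the two agents.

**Proposition 3** *For every lag, $\kappa\le\Gamma_u\Gamma_w$.*

*Proof:* An admissible sequence of length $H$, extended by holding its last mode for $d-1$ stages, is counted by $S(H+d-1)$. Hence $O((\Gamma_u\Gamma_w)^H)$ calls reveal the whole truncated game and determine $v_H$. ■

## 3 Algorithm

This section treats the case $N_u=N_w=N$ and $d_u=d_w=\lambda=d$, with a fixed horizon $H$. Here every switch becomes public by the time its author is free again, which splits the game into matrix games.

A *position* $p$ is a history of the stages before some $k_u$, with three properties:

- The max agent is free at $k_u$.
- The min agent is next free at a stage $k_w$ with $k_u\le k_w<k_u+d$.
- At stage $k_w$ she knows this history.

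A position starts a subgame, and we let $v(p)$ be the value of the total truncated return in it. The root has $k_u=k_w=0$.

Until an agent observes a new switch, all it has to decide is a *plan*: the stage of its own next switch and the new mode. Denote the planned stages by $t_u\in[k_u,H)$ and $t_w\in[k_w,H)$, with $\infty$ for no switch. If both are $\infty$, the play is determined. Otherwise a new position results:

| Case | Switches carried out | New $(k_u,k_w)$ |
|---|---|---|
| (a) $t_w<t_u$ | min only | $(t_w+1,\ t_w+d)$ |
| (b) $t_w\ge t_u+d$ | max only | $(t_u+d,\ t_u+d)$ |
| (c) $t_u\le t_w<t_u+d$ | both | $(t_u+d,\ t_w+d)$ |

In case (a), the min agent sees all max modes up to stage $t_w$ when she is next free. In the other cases she sees the switch at $t_u$ and infers the $d-1$ modes that follow. So each child is again a position.

It follows that $v(p)=\operatorname{val}M$, the mixed value of the matrix $M$ whose rows and columns are plans and whose entries are the values of the children. We call a position *terminal* if $k_u\ge H$, and we also count the no-switch outcome as a terminal child.

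The *wait* of any other child is $j=\min\{t_u,t_w\}-k_u$. For each $j$ there are at most $2N$ distinct children of types (a) and (b), and at most $dN^2$ of type (c). Let $\mathcal D$ be the set of entries of type (c) with $j\le d$. It lies within $2dN$ rows and $2dN$ columns.

The algorithm estimates the entries of $\mathcal D$ coarsely and refines only a few of its rows and columns. Put $a=\sqrt{\log N}$ and $K=e^a$, so that $K^a=N$, and let $C$ be a large constant depending on $d$. To *estimate* a child of wait $j$ means to take the median of $\lceil C(j+\log N)\rceil$ independent recursive calls. The no-switch outcome is simulated once.

**Algorithm 1** Eval$(p,\varepsilon)$

1. If $\varepsilon\ge1$, return $0$. If $p$ is terminal, simulate its play and output the return.
2. Form a matrix $M^0$ by estimating the children in $\mathcal D$ with accuracy $K\varepsilon$, and all other children with accuracy $\varepsilon/2$.
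3. On $\mathcal D$, let $E$ be an estimate with accuracy $\varepsilon/2$ minus the entry of $M^0$, clipped to $[-2K\varepsilon,2K\varepsilon]$. Elsewhere let $E=0$. An entry of $E$ is computed only when it is first read.
4. Return the estimate of $\operatorname{val}(M^0+E)$ given by Lemma 11 below, with $T=\lceil CK^2\log N\rceil$.

## 4 Analysis

### 4.1 A hard problem

We first spread a secret over the leaves of a tree. We then build a game whose value reveals the secret, and finally embed this game in a switched system.

Fix powers of two $s,m_u,m_w$ with $16\le s\le\min\{m_u,m_w\}$. Put $\Sigma=\mathbb F_2^{\log_2s}$, $\eta=8/s$, $m=\max\{m_u,m_w\}$ and $[m]=\{0,\dots,m-1\}$. Define

$$q_u=\lfloor\eta m_u/\log_2m_u\rfloor-3,\qquad q_w=\lfloor\eta m_w/\log_2m_w\rfloor-3,$$

and assume that both are positive.

**Lemma 4** *There are sets $\mathcal C_\sigma\subset\Sigma^{m_u}$, $\sigma\in\Sigma$, with the following properties. Any $q_u$ coordinates of a uniformly random word of $\mathcal C_\sigma$ are independent and uniform. Words from different sets agree in fewer than $\eta m_u$ coordinates. The same holds with $m_w,q_w$.*

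*Proof:* Evaluate each polynomial of degree less than $q_u$ over $\mathbb F_{m_u}$ at all field elements, and apply a fixed surjective $\mathbb F_2$-linear map onto $\Sigma$ to each value. The resulting words form an additive group $\mathcal C$ of size at most $m_u^{q_u}$. By interpolation, any $q_u$ coordinates are independent and uniform.

Let $\mathcal C_\sigma=z_\sigma+\mathcal C$, with independent uniform shifts $z_\sigma$. For $\sigma\ne\sigma'$ and $c\in\mathcal C$, the word $z_\sigma-z_{\sigma'}+c$ is uniform. It has at least $\eta m_u$ zeros with probability at most

$$\binom{m_u}{\eta m_u}s^{-\eta m_u}\le(e/8)^{\eta m_u}\le2^{-\eta m_u}.$$

There are at most $m_u^{q_u+2}<2^{\eta m_u}$ triples $(\sigma,\sigma',c)$, so some choice of shifts works. ■

Take a tree of depth $2h$, in which nodes at even depth have $m_w$ children and nodes at odd depth have $m_u$. Write $xj$ for child $j$ of node $x$. Given a label at the root, assign labels $L(x)\in\Sigma$ from the top down. The word $c(x)=(L(xj))_j$ is drawn uniformly from the set $\mathcal C_{L(x)}$ of the appropriate length, with fresh randomness at each node.

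**Lemma 5** *The joint law of any fewer than $(q_uq_w)^h$ leaf labels does not depend on the root label.*

*Proof:* We use induction on the height, with threshold 1 at a leaf. Suppose that the children of $x$ have threshold $Q$, and that any $q$ of their labels are independent and uniform. Choose fewer than $qQ$ leaves below $x$. Fewer than $q$ children have $Q$ or more chosen leaves, and the labels of these children have a law independent of $L(x)$. Given $c(x)$, the subtrees are independent, and the chosen leaves of every other child have a law independent of its label. So $x$ has threshold $qQ$. ■

We now define a game, called the *protocol*, in which the max agent defends the claim that the root label is $0$. As always, both agents know the game, including the labels. Only the planner has to discover them.

Fix integers $R\ge1$ and $\Lambda\ge2R$ with $\min\{m_u,m_w\}^R\ge m$. The rounds are $t=1-R,\dots,h+m+\Lambda$. In round $t$, the max agent sends $A_t=(i_t,a_t)$, knowing $B_{<t}$. The min agent then sends $B_t=(j_t,b_t)$, knowing $A_{\le t-\Lambda}$. Both remember their own messages. The simplest case, which is enough for Theorem 13, is $R=1$ and $m_u=m_w$.

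*Dice.* We call $i_t\in[m_u]$ and $j_t\in[m_w]$ the dice. They trace a path from the root $x_0$:

$$x'_{t+1}=x_t\,j_t,\qquad x_{t+1}=x'_{t+1}\,i_{t+1-R},\qquad 0\le t<h .$$

Let $\xi_t$ be the number with base-$m_u$ digits $i_{t-R+1},\dots,i_t$, reduced modulo $m$. Let $\zeta_t$ be the number with base-$m_w$ digits $j_{t+1},\dots,j_{t+R}$, reduced modulo $m$. Each is uniform on $[m]$ when its digits are independent and uniform.

*Tokens.* The field $a_t=(\sigma_t,\alpha_t,\sigma'_t,\alpha'_t)$ lies in $\Sigma^4$, and $\sigma_0$ is always read as $0$. It defines two tokens in $\Omega=\Sigma\times[m]\times\Sigma$:

$$\omega_t=(\sigma_t,\ \xi_t\bmod m_w,\ \alpha_t),\qquad \omega'_t=(\sigma'_t,\ \xi_t\bmod m_u,\ \alpha'_t).$$

A token $(\sigma,j,\alpha)$ is *true of* a node $x$ if $L(x)=\sigma$ and $L(xj)=\alpha$. Normally $\omega_t$ describes $x_t$ and $\omega'_t$ describes $x'_t$. We write $\langle\omega\rangle$ for the unit mass at $\omega$. For $c\in\mathcal C_\sigma$, we let $\pi_c$ be the uniform law on the tokens $(\sigma,j,c_j)$.

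*Audits.* The signal $b_t$ is a pass, one of two audit requests, or a bet. In round $t_0$, the min agent may request an audit of $x_{t_0}$ if $0\le t_0<h$, or of $x'_{t_0}$ if $1\le t_0\le h$. Only the first valid request counts.

In an audit of $x_{t_0}$, the symbols $\sigma'_{t_0+1},\dots,\sigma'_{t_0+m_w}$ are read as a word $c$. If $c$ lies in none of the sets $\mathcal C_\sigma$, it is replaced by a fixed word that does. Put

$$\mu_t=\langle\omega_t\rangle\quad(t_0\le t\le t_0+m_w),\qquad \mu_{t_0+m_w+1}=\pi_c .$$

An audit of $x'_{t_0}$ is defined in the same way, with primed and unprimed symbols exchanged and with $m_u$ in place of $m_w$.

*Tests.* The tests of round $t$ are the following signed measures on $\Omega$:

$$\begin{aligned}
\psi^1_t&=\tfrac1{m_w}\langle\sigma_t,j_t,\sigma'_{t+1}\rangle-\mathbf 1\{\xi_t\equiv j_t \bmod m_w\}\,\langle\omega_t\rangle,\\
\psi^2_t&=\langle\sigma'_{t+1},i_{t+1-R},\sigma_{t+1}\rangle-\langle\omega'_{t+1}\rangle,\\
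\psi^3_t&=\mu_t-\mu_{t+1}.
\end{aligned}$$

The first two apply when $0\le t<h$ and no audit has been requested up to round $t$. The third applies when both of its terms are defined. A test that does not apply is zero. Every test of round $t$ is a function of $A_{\le t+1}$ and $B_{\le t}$.

*Payoff.* A bet names a test number $e\in\{1,2,3\}$, two symbols $\sigma,\alpha$, and a sign. There are thus $3+6s^2\le s^4$ possible signals. If the first bet is placed in round $t+\Lambda-R$, the max agent receives

$$F=\pm\,\psi^e_t(\sigma,\zeta_t,\alpha).$$

If there is no bet, then $F=-1$ when there was no audit and $\sigma_h\ne L(x_h)$, and $F=0$ otherwise. In all cases $|F|\le1$, and the payoff of a play depends on at most one leaf label.

The timing of the bets is the essential point. A bet on a test of round $t$ comes after $A_{t+1}$, so the max agent cannot adapt to it. Yet the min agent places it before she sees $A_{t-R+1}$. This is why a lag of at least two rounds is needed.

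**Lemma 6** *If the root label is $0$, the max agent can guarantee $\mathbb EF\ge0$.*

*Proof:* He draws all his dice independently and uniformly. Until an audit is requested, he states the true labels of $x_t$ and $x'_t$ and makes $\omega_t,\omega'_t$ true of these nodes. Fields that refer to no node are arbitrary. During an audit of a node $x$, he keeps the relevant token true of $x$ and spells out $c(x)$. Without a bet, $F=0$.

Fix a pure strategy of the min agent and condition on $A_{\le t-R}$. This fixes $B_{\le t+\Lambda-R}$. It therefore fixes any bet on a test of round $t$, the index $\zeta_t$, the nodes $x_t$ and $x'_{t+1}$, and any node under audit by round $t$. The dice $i_{t-R+1},i_{t-R+2},\dots$ remain independent and uniform. Hence:

- both terms of $\psi^1_t$ have mean $m_w^{-1}\langle L(x_t),j_t,L(x_tj_t)\rangle$;
- both terms of $\psi^2_t$ have mean $\pi_{c(x'_{t+1})}$;
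- both terms of $\psi^3_t$ have mean $\pi_{c(x)}$, where $x$ is the audited node.

Every bet thus has expected payoff zero. ■

**Lemma 7** *If the root label is not $0$, then against every mixed strategy of the max agent, the min agent has a reply with $\mathbb EF\le-\Delta$, where*

$$\Delta=\frac{(1-\eta)^{2h}}{5m^2s^2h}.$$

*In this reply her dice are independent and uniform.*

*Proof:* Suppose that no such reply exists. A *reference strategy* uses independent uniform dice and always passes, except possibly for one audit request in a fixed round.

Fix a reference strategy and a test $\psi=\psi^e_t$, and put $D=\mathbb E[\psi\mid A_{\le t-R},B_{\le t}]$. In round $t+\Lambda-R\ge t+R$, the min agent knows $D$ and $\zeta_t$. She can deviate by betting against the entry of $D(\cdot,\zeta_t,\cdot)$ with the largest modulus. This does not affect $\psi$. Since $\zeta_t$ is uniform and independent of $(A_{\le t+1},B_{\le t})$, the resulting expected payoff is at most $-\mathbb E\|D\|_1/(ms^2)$. So $\mathbb E\|D\|_1\le\delta:=ms^2\Delta$. Consequently,

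$$|\mathbb E\,\psi^e_t(\chi)|\le\delta \tag{2}$$

for every function $\chi:\Omega\to[-1,1]$ determined by $(A_{\le t-R},B_{\le t})$. Here $\psi(\chi)$ denotes the integral of $\chi$.

For an internal node $x$, define

$$\chi_x(\sigma,j,\alpha)=\mathbf 1\{\alpha\ne L(xj)\}-(1-\eta)\,\mathbf 1\{\sigma\ne L(x)\},$$

and set $\chi_x=0$ when $x$ has no child $j$. For every word $c\in\mathcal C_\sigma$ of the appropriate length, $\pi_c(\chi_x)\ge0$. This is immediate if $\sigma=L(x)$, and otherwise it follows from the agreement bound of Lemma 4.

Take the reference strategy that audits $x_t$. Apply (2) with $\chi_{x_t}$ to the at most $m+1$ tests of the audit, and sum. The tests telescope to $\langle\omega_t\rangle-\pi_c$. This, and the same argument for an audit of $x'_{t+1}$, give

$$\mathbb E\,\chi_{x_t}(\omega_t)\ge-(m+1)\delta,\qquad \mathbb E\,\chi_{x'_{t+1}}(\omega'_{t+1})\ge-(m+1)\delta. \tag{3}$$

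Each of these tokens is sent before the corresponding request. So (3) also holds when the min agent always passes, which we assume from now on.

Let $p_t=\mathbb P(\sigma_t\ne L(x_t))$ and $p'_t=\mathbb P(\sigma'_t\ne L(x'_t))$. Then $p_0=1$. The die $j_t$ is uniform and independent of $(x_t,\omega_t)$, so (2) for $\psi^1_t$ together with (3) gives

$$p'_{t+1}-(1-\eta)p_t=\mathbb E\,\chi_{x_t}(\sigma_t,j_t,\sigma'_{t+1})\ge\mathbb E\,\chi_{x_t}(\omega_t)-m_w\delta\ge-(2m+1)\delta .$$

Likewise, $\psi^2_t$ with the function $\chi_{x'_{t+1}}$ gives

$$p_{t+1}-(1-\eta)p'_{t+1}\ge-(m+2)\delta .$$

Iterating, $p_h\ge(1-\eta)^{2h}-4mh\delta=m^2s^2h\Delta\ge\Delta$. Always passing has expected payoff $-p_h\le-\Delta$, a contradiction. ■

It remains to play the protocol with modes. A *schedule of period $P$* assigns stages, called slots, to each message, with those of round $t$ ending by stage $Pt+O(1)$. It also gives a rule for decoding the message from the sender's modes up to the end of its slots. We require three conditions.

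- **(S1)** An agent that holds its mode outside its slots can write any messages without violating its dwell time. The modes it writes depend only on the fields being written and on its earlier modes.
- **(S2)** The max agent sees all of $B_{t-1}$ before writing $a_t$, and sees no slot of $B_t$ before finishing $A_t$.
- **(S3)** The min agent sees all of $A_{t-\Lambda}$ before writing $b_t$, and sees no slot of $A_{t-\Lambda+1}$ before finishing $B_t$.

**Proposition 8** *If a schedule of period $P$ exists, then*

$$\log\kappa\ \ge\ \frac{\log(q_uq_w)}{P+2\log\frac1{1-\eta}\big/\log\frac1\beta}. \tag{4}$$

*Proof:* Let the state be the history of modes. Pay the reward $(1+F)/2$, computed from the decoded messages, at the stage $Ph+O(1)$ where the protocol ends. All other rewards are zero. Here and below, constants may depend on everything except $h$.

The strategies of Lemmas 6 and 7 use their observations only to choose $a_t$ and $b_t$. By (S1) and the first halves of (S2) and (S3), they can be played in the switched game. By (S1) and the second halves, any strategy of the opponent acts against them as a strategy of the protocol.

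Fix a nonzero label. By the two lemmas, a threshold independent of the remaining labels separates the values for this root label from those for root label $0$, with a margin of at least

$$c\,\beta^{Ph}(1-\eta)^{2h}/h,\qquad c>0 .$$

A planner whose error is less than this margin therefore identifies the root label with probability at least $2/3$.

Each simulator call reveals at most one leaf label. Fix the random seed of a planner that makes fewer than $(q_uq_w)^h$ calls. Each possible transcript is then an event specifying fewer than $(q_uq_w)^h$ leaf labels. By Lemma 5 its probability is the same for both root labels, so the planner cannot identify the root label. Letting $h\to\infty$ in Definition 2 gives (4). ■

### 4.2 Long lags

With a long lag, each die can be spread over many stages, and the other fields take a vanishing share of the time.

**Theorem 9** *Fix $N_u,N_w\ge2$, $d_u,d_w\ge1$ and $\beta\in(0,1)$. There is a constant $C$ such that, for all $\lambda\ge2$,*

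$$\Gamma_u\Gamma_w\Big(1-C\,\frac{\log\lambda}{\lambda}\Big)\ \le\ \kappa\ \le\ \Gamma_u\Gamma_w .$$

*Proof:* The upper bound is Proposition 3. For the lower bound, we may assume that $\lambda$ is large.

Take $s=16$. Take an integer $R$ greater than both $\log\Gamma_u/\log\Gamma_w$ and its inverse, and set $\Lambda=2R$. By (1), there is a length $\ell_0$ for which each agent has $S(\ell_0)\ge s^4$.

Put $P=\ell+2\ell_0+\Lambda$, where $\ell$ is the least integer with $\Lambda P+\ell\ge\lambda$. Raising $\ell$ by one raises $\Lambda P+\ell$ by $\Lambda+1$. Hence

$$\Lambda P+\ell-\Lambda\le\lambda\le\Lambda P+\ell, \tag{5}$$

and $\ell=\lambda/(\Lambda+1)+O(1)$.

Let $m_u$ be the largest power of two not exceeding $\Gamma_u^{\ell-d_u+1}$, and define $m_w$ similarly. For large $\ell$, all conditions on the parameters in Sec. 4.1 hold, and

$$\log(q_uq_w)=\ell\log(\Gamma_u\Gamma_w)-O(\log\ell).$$

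Counting stages from $(t+R-1)P$, assign the following slots to round $t$:

| Field | $i_t$ | $a_t$ | $j_t$ | $b_t$ |
|---|---|---|---|---|
| Slot | $[0,\ell)$ | $[\ell,\ell+\ell_0)$ | $[\ell+\ell_0,2\ell+\ell_0)$ | $[2\ell+\ell_0,2\ell+2\ell_0)$ |

The slots of each agent are disjoint across rounds. Given the preceding mode, encode the values of a field by distinct segments counted by $S$, and decode any other segment as a default value. This gives (S1).

The message $B_{t-1}$ ends at offset $\ell-\Lambda-1$, before $a_t$ starts, and $B_t$ starts after $A_t$ ends. This gives (S2).

The message $A_{t-\Lambda}$ ends at offset $-\Lambda P+\ell+\ell_0-1$. It is visible at the start of $b_t$ because $\lambda\le\Lambda P+\ell$. At the end of $b_t$, the min agent sees offsets up to $2\ell+2\ell_0-1-\lambda$. By (5), this is less than $-(\Lambda-1)P$, where $A_{t-\Lambda+1}$ starts. This gives (S3).

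Since $P=\ell+O(1)$, Proposition 8 yields $\log\kappa\ge\log(\Gamma_u\Gamma_w)-O(\ell^{-1}\log\ell)$. ■

To compare with perfect information, take $N$ modes each, no dwell time, and $\lambda=0$. Randomized alpha-beta search evaluates an $N$-ary AND–OR tree of depth $2H$ with $O(\theta^{2H})$ expected queries, where $\theta=(N-1+\sqrt{N^2+14N+1})/4<N$ [17]. Bisection on the value then gives $\kappa\le\theta^2$. So for every $N\ge2$, a sufficiently long lag makes planning strictly harder than in the Stackelberg problem.

### 4.3 Common dwell time

From now on $N_u=N_w=N$ and $d_u=d_w=d$, and constants may depend on $d$ and $\beta$. For $\lambda\le d$ the lower bound is the classical one [17,18], and we include a short proof.

**Lemma 10** *If $\lambda\le d$, then $\kappa\ge(N/2)^{2/P}$, where $P=\max\{d,\lambda+1\}$.*

*Proof:* Let the modes $u_0,w_\lambda,u_P,w_{P+\lambda},\dots$ select a leaf of an alternating $N$-ary OR–AND tree of depth $2h$. Pay its bit as the only reward, at stage $Ph-1$. An agent that switches only at its own stages in this list obeys the dwell time and sees all earlier entries of the list. The value is therefore $(1-\beta)\beta^{Ph-1}$ times the value of the tree.

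Give the root a uniform bit, and let each internal node choose a uniformly random special child. That child inherits the bit of its parent. The other children receive the neutral bit, which is $0$ under OR and $1$ under AND. Every node then evaluates to its bit. The bit of a node affects only the leaf reached from it by special children. Call the node *resolved* once this leaf has been queried.

Fix the planner's seed and an internal node $x$. Condition on the root bit and on all special choices except that of $x$. Run the planner on the input in which all children of $x$ have the neutral bit, and suppose it resolves $b$ of them. Order the children by their time of resolution, with the unresolved ones last.

The special child has a uniform rank $J\in\{1,\dots,N\}$, and the true run agrees with this run until that child is resolved. So $x$ is resolved with probability $b/N$, while the expected number of resolved children is at least $\mathbb E\min\{J,b\}\ge b/2$.

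Summing level by level, $n$ queries resolve the root with probability at most $(2/N)^{2h}n$. Success with probability $2/3$ requires this probability to be at least $1/3$. Letting $h\to\infty$ proves the claim. ■

We next analyze Algorithm 1. Its last step uses a composite form of the sampling method of [12]. What matters is that the cost does not depend on the size of the known matrix, which grows with $H$.

**Lemma 11** *Let $M^0$ be a known matrix. Let $E$ have entries in $[-\rho,\rho]$ and vanish outside a known block of at most $b$ rows and $b$ columns. By reading $T$ rows and $T$ columns of this block, one can compute a number $Z$ with*

$$\mathbb E\,|Z-\operatorname{val}(M^0+E)|\le C_0\,\rho\sqrt{\log(b+1)/T},$$

*where $C_0$ is an absolute constant.*

*Proof:* Merge the rows outside the block into one class, and do the same for the columns. Bars denote the merged versions of $E$ and of mixed strategies $\mathbf x,\mathbf y$. Start with uniform $\bar{\mathbf x}_0,\bar{\mathbf y}_0$, and put $\nu=\rho^{-1}\sqrt{\log(b+1)/T}$.

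For $t=0,\dots,T-1$, draw $i_t\sim\bar{\mathbf x}_t$ and $j_t\sim\bar{\mathbf y}_t$ independently. Let $(\mathbf x_{t+1},\mathbf y_{t+1})$ be a saddle point of the concave–convex function

$$\mathbf x^\top M^0\mathbf y+\bar{\mathbf x}^\top\bar Ee_{j_t}+e_{i_t}^\top\bar E\bar{\mathbf y}-\nu^{-1}\mathrm{KL}(\bar{\mathbf x}\|\bar{\mathbf x}_t)+\nu^{-1}\mathrm{KL}(\bar{\mathbf y}\|\bar{\mathbf y}_t),$$

where $e_i$ denotes a unit vector. The merged strategies keep full support, because KL has infinite slope at the boundary. Output

$$Z=\frac1T\sum_{t=0}^{T-1}\big(\mathbf x_{t+1}^\top M^0\mathbf y_{t+1}+\bar E_{i_tj_t}\big).$$

Let $\mathbf x^*$ be optimal for $M^0+E$. First-order optimality of $\mathbf x_{t+1}$ and Pinsker's inequality give

$$(\mathbf x^*-\mathbf x_{t+1})^\top M^0\mathbf y_{t+1}+(\bar{\mathbf x}^*-\bar{\mathbf x}_t)^\top\bar Ee_{j_t}\le\frac{\mathrm{KL}(\bar{\mathbf x}^*\|\bar{\mathbf x}_t)-\mathrm{KL}(\bar{\mathbf x}^*\|\bar{\mathbf x}_{t+1})}{\nu}+\frac{\nu\rho^2}{2}.$$

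The right sides sum to at most $\frac32\rho\sqrt{T\log(b+1)}$.

On the left, replace the second term by $\bar{\mathbf x}^{*\top}\bar E\bar{\mathbf y}_t-\bar E_{i_tj_t}$. This changes the sum by a martingale with increments bounded by $4\rho$. Replacing $\bar{\mathbf y}_t$ by $\bar{\mathbf y}_{t+1}$ changes it by at most $2\rho$ more. The sum is now

$$\sum_t\mathbf x^{*\top}(M^0+E)\mathbf y_{t+1}-TZ\ \ge\ T\big(\operatorname{val}(M^0+E)-Z\big).$$

This bounds the expected positive part of $\operatorname{val}(M^0+E)-Z$ as required. The negative part is symmetric. ■

**Proposition 12** *If $\lambda=d$, then $\kappa\le N^{2/(d+1)}e^{O(\sqrt{\log N})}$.*

*Proof:* We first show, by induction from the terminal positions, that Eval$(p,\varepsilon)$ is within $\varepsilon$ of $v(p)$ with probability at least $2/3$.

Regard all estimates as drawn in advance, including those that are never read. For large $C$, an estimate of a child with wait $j$ fails with probability at most $2^{-j}/(200dN^2)$. There are at most $3dN^2$ such children, with at most two estimates each. So all estimates succeed with probability at least $0.9$.

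In that event the clipping is inactive, and $M^0+E$ is entrywise within $\varepsilon/2$ of $M$. By Lemma 11 and Markov's inequality, step 4 adds an error above $\varepsilon/2$ with probability at most $0.1$. This proves correctness.

For the cost, define

$$\phi(p)=2+\frac{2H-k_u-k_w}{d+1}.$$

We have $\phi\ge0$ at all positions and $\phi\ge1$ at nonterminal ones. The table in Sec. 3 and the inequalities $k_u\le k_w<k_u+d$ show that a child with wait $j$ increases $k_u+k_w$ by at least $\max\{d+1,2j+2\}$. So $\phi$ drops by at least $\max\{1,(2j+2)/(d+1)\}$.

We claim that Eval$(p,\varepsilon)$ makes at most $H\Theta^{\phi(p)}\varepsilon^{-a}$ calls, where $\Theta=C'NK^22^a\log^2N\ge N$ and $C'$ is large enough. This is clear for $\varepsilon\ge1$ and at terminal positions. Otherwise, put $Q=H\Theta^{\phi(p)-1}\varepsilon^{-a}\ge H$. By induction, the costs are as follows.

- The coarse estimates on $\mathcal D$ cost $O(N^2K^{-a}\log N)\,Q=O(N\log N)\,Q$.
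- Step 4 reads $O(NT)$ entries, at a total cost of $O(NK^22^a\log^2N)\,Q$.
- The children of types (a) and (b) cost $O(N2^a\log N)\,Q$, since their cost bounds decrease geometrically in $j$.
- The children of type (c) with $j>d$ cost $Q\sum_{j>d}O\big(N^22^a(j+\log N)\big)\Theta^{1-(2j+2)/(d+1)}=O(N2^a\log N)\,Q$.
- The no-switch outcome costs at most $H\le Q$.

The total is at most $\Theta Q$, which proves the claim.

Finally, choose the least $H$ with $\beta^H\le\varepsilon/2$, and call Eval at the root with accuracy $\varepsilon/2$. This gives $\kappa\le\Theta^{2/(d+1)}\beta^{-a}$, and $\Theta=Ne^{O(\sqrt{\log N})}$. ■

We can now describe every lag.

**Theorem 13** *Let each agent have $N\ge2$ modes and dwell time $d\ge1$, and let $\beta\in(0,1)$. There are constants $c,C>0$, depending only on $d$ and $\beta$, such that*

$$\begin{aligned}
(N/2)^{2/d}&\le\kappa\le(1+N^{1/d})^2&&\text{if }\lambda<d,\\
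(N/2)^{2/(d+1)}&\le\kappa\le N^{2/(d+1)}e^{C\sqrt{\log N}}&&\text{if }\lambda=d,\\
c\,N^{2/d}(\log N)^{-12/d}&\le\kappa\le(1+N^{1/d})^2&&\text{if }\lambda>d.
\end{aligned}$$

*Proof:* Propositions 3 and 12 give the upper bounds, and Lemma 10 gives the first two lower bounds. For the third, we may assume that $N$ is large, since $\kappa\ge1$.

Take $R=1$ and $\Lambda=\lceil\lambda/d\rceil\ge2$. Let $s$ be the power of two in $[16\log_2N,32\log_2N)$, and let $m_u=m_w$ be the largest power of two not exceeding $N/s^4$. A whole message then fits in one mode.

Decode $A_t$ from $u_{td}$ and $B_t$ from $w_{td}$, with surplus modes read as a default message. Conditions (S1) and (S2) are immediate. At stage $td$, the min agent sees $u_{t'd}$ exactly when $t'\le t-\Lambda$, which is (S3). This is a schedule of period $d$.

We have $q_u=q_w\ge c'N/\log^6N$ for some $c'>0$, and $\eta=O(1/\log N)$. Thus (4) gives

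$$\log\kappa\ge\frac2d\big(\log N-6\log\log N\big)-O(1),$$

uniformly in $\lambda$. ■

The three regimes have a simple interpretation. For $\lambda<d$, the switches can be staggered so that each answers the preceding one. For $\lambda=d$, staggering costs one extra stage per pair of switches, and overlapping switches form a matrix game that can be sampled. For $\lambda>d$, two max switches can be hidden at once, which is enough to run the protocol.

**Remark 1** The lower bounds derived from Proposition 8 also apply to choosing a near-optimal first mode. Delay the construction by $d_u$ stages, and let one mode at stage 0 be an exit with the sure payoff $F=-\Delta/2$. A strategy that loses less than $\Delta/4$ in terms of $F$ exits with probability below $1/2$ exactly when the root label is $0$.

**Remark 2** Those same bounds hold with quantum access to the simulator. After $n$ calls, the probability of any output event is a polynomial of degree at most $2n$ in the indicators of the leaf labels [2]. By Lemma 5, its mean does not depend on the root label when $2n<(q_uq_w)^h$. In contrast, AND–OR trees admit an essentially quadratic quantum speedup [1].

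## 5 Conclusions and future work

Information lag sets a limit on all simulator-based minimax planners. For any mode sets and dwell times, the worst-case exponent of exhaustive search becomes optimal as the lag grows. For a common dwell time and many modes, it is optimal up to subpolynomial factors in the branching factor at every lag except the dwell time itself.

These results concern worst-case exponents as the error tends to zero. The audits take a number of rounds equal to the code length, so the lower bounds take effect only at very small errors. They do not exclude fast planning on structured systems. Algorithm 1 is analyzed only in terms of simulator calls, and its constants are large.

We have not determined the exponent for unequal dwell times at a fixed lag, nor closed the subpolynomial gaps in Theorem 13. It would also be useful to find an instance-dependent measure, in the spirit of [7], that identifies the games with lag in which pruning remains possible.
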